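# An in-degree threshold of three for asymptotically ideal readout in a cerebellar model with noisy inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cerebellar granule cells receive about four mossy fiber inputs each. When mossy fibers encode a few task variables without noise, models with such sparse connectivity can perform like fully connected ones. With noise, however, an ideal observer pools all fibers before applying a nonlinearity, which no granule cell can do. Here, we determine the cost of this restriction in a feedforward model with $N$ mossy fibers, $M$ granule cells of fixed in-degree $K$, and an optimal linear readout. Task variables lie on a sphere of fixed dimension and are embedded randomly and linearly in fibers with independent Gaussian noise. We consider nonconstant targets given by everywhere convergent power series, which include standard Gaussian process tasks. For wiring independent of fiber tuning, we prove that the smallest achievable error exceeds that of the ideal observer by an amount of exact order $1/M+N^{-\lceil K/2\rceil}$. Ideal performance as $N\to\infty$ is therefore possible if and only if $K\ge3$ and $M/N\to\infty$. Under these conditions it is reached by randomly wired rectified linear cells with heterogeneous excitatory weights and any shared nonzero threshold.

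## Introduction

A Purkinje cell is influenced by thousands of mossy fibers, yet their signals reach it through granule cells that each contact only about four (Eccles et al., 1967). Theories descending from Marr (1969) and Albus (1971) explain this small in-degree by its effects on information transmission, dimension and pattern separation (Billings et al., 2014; Litwin-Kumar et al., 2017; Cayco-Gajic et al., 2017). Xie et al. (2023) extended these theories to smooth functions of a few task variables. They found that when the mossy fiber representation is distributed, sparse and fully connected networks have the same limiting kernel. In this limit, in-degree appears not to matter.

Encoding a few variables in many fibers also makes it possible to average away noise that is private to each fiber. For a nonlinear task, the natural procedure is to average first and apply the nonlinearity afterwards. The cerebellar cortex works in the opposite order: granule cells apply nonlinearities to a few noisy inputs, and only then does the Purkinje cell pool them. This raises the question of how much accuracy the reversed order loses.

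We answer this question for the model of Xie et al. with independent Gaussian noise added to each fiber, an optimal linear readout, and no pooled inhibition. For analytic tasks of fixed dimension (specified below), the relative loss can vanish as the number of fibers grows, provided that granule cells have at least three inputs and the expansion ratio diverges. With two inputs it cannot vanish, whatever the wiring, nonlinearity or number of cells. We obtain the exact order of the loss for every fixed in-degree, and show that heterogeneity of excitatory weights can decide whether ideal performance is reached.

## Results

In the model, a task variable $x$ is uniform on the unit sphere $\mathbb S\subset\mathbb R^D$, with $D\ge2$. Mossy fiber activity is

$$n=Ax+\sigma\xi,\tag{1}$$

where $\sigma>0$ and $\xi$ is a standard Gaussian vector. The $N\times D$ embedding $A$ is drawn uniformly subject to $A^TA=NI$, so the signal and noise in one fiber are both of order one. Its row $a_i$ is the tuning of fiber $i$.

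Granule cell $c$ receives a set $S_c$ of at most $K$ fibers and has response $h_c(n_{S_c})$. The readout

$$G=b+\sum_{c=1}^M w_ch_c$$

is chosen to minimize $\mathrm{Error}=\mathbb E(G-F(x))^2$ for a target $F$. We assume that $F$ is *entire*, meaning that it is the restriction to $\mathbb S$ of an everywhere absolutely convergent power series. Spherical harmonics are entire, and so, almost surely, are the Gaussian process targets of Xie et al. (see Methods).

The ideal observer reports $F_*=\mathbb E[F(x)\mid n,A]$. For nonconstant $F$, its error $\mathrm{Error}_*$ is of order $1/N$ (see Appendix). We define the excess error and the efficiency of a network by

$$\mathrm{Excess}=\mathrm{Error}-\mathrm{Error}_*=\mathbb E(G-F_*)^2,\qquad \eta=\frac{\mathrm{Error}_*}{\mathrm{Error}}.\tag{2}$$

Throughout, $F$, $D$, $K$ and $\sigma$ are fixed as $N\to\infty$.

### Ideal performance requires three inputs and a large expansion

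We first compare two classes of networks. In a *general network*, each cell may compute any function of its inputs with at most polynomial growth. In a *Gaussian network*, each cell samples $K$ random fibers and is rectified linear, with Gaussian weights and a Gaussian threshold (see Methods). The second class does as well as the first, up to a constant factor in the excess error.

**Theorem 1.** *Let $F$ be entire and nonconstant on $\mathbb S$. There are constants $c,C>0$ such that the following hold for all sufficiently large $N$ and all $M\ge1$.*

*(a) Every general network has $\mathrm{Excess}\ge cN^{-\lceil K/2\rceil}$. If its wiring is independent of $A$, then*

$$\mathrm{Excess}\ge c\left(\frac1M+\frac1{N^{\lceil K/2\rceil}}\right).$$

*(b) A Gaussian network with any fixed threshold mean and positive threshold variance has*

$$\mathrm{Excess}\le C\left(\frac1M+\frac1{N^{\lceil K/2\rceil}}\right).$$

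*In particular, a Gaussian network has $\eta\to1$ if and only if $K\ge3$ and $M/N\to\infty$.*

The exponent improves only at odd in-degrees, so a fourth input changes the excess error by at most a constant factor. If $M=N^\nu$, the smallest in-degree at which the excess error has order $1/M$ is $2\lceil\nu\rceil-1$. This equals three whenever $1<\nu\le2$.

### Products of small errors explain the role of the third input

Because the representation is distributed, each monomial $x^\alpha$ can be estimated by an average $m_\alpha$ of functions of single fibers. These estimates have errors of order $N^{-1/2}$. They are also redundant: $m_\alpha m_\beta$ and $m_{\alpha+\beta}$ estimate the same quantity, so

$$\Delta_{\alpha\beta}=m_\alpha m_\beta-m_{\alpha+\beta}$$

is at most of order $N^{-1/2}$.

A product of $K$ such averages is a sum of functions of $K$ fibers, and is thus available to the readout. The ideal observer uses longer products. However,

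$$m_\alpha m_\beta m_\mu m_\nu=m_{\alpha+\beta}m_\mu m_\nu+m_\alpha m_\beta m_{\mu+\nu}-m_{\alpha+\beta}m_{\mu+\nu}+\Delta_{\alpha\beta}\Delta_{\mu\nu}.\tag{3}$$

The last term is $O(1/N)$, much smaller than the ideal observer's own fluctuations. Repeated use of Equation 3 therefore shortens any product to three factors at negligible cost.

To see why two inputs fail, suppose that each fiber independently encodes $y$ with probability $t$, and $x$ otherwise. The mean output is a polynomial in $t$ of degree at most $K$. An efficient network must match the ideal observer's value and slope at both $t=0$ and $t=1$. These are four conditions, and a quadratic has only three coefficients.

### Two inputs are far from ideal for high-frequency tasks

Theorem 1 leaves open whether the loss for $K\le2$ is substantial. We find that it grows without bound as the target varies more quickly.

**Theorem 2.** *Let $K\le2$. For every $j\ge1$ there is a constant $C_j$, depending only on $j$, $D$ and $\sigma$, such that for every nonzero spherical harmonic target of frequency $k\ge1$, every sequence of general networks satisfies*

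$$\limsup_{N\to\infty}\eta\le C_jk^{-j}.$$

Thus the best limiting efficiency decays faster than any power of frequency for $K=2$, whereas it equals one at every fixed frequency for $K=3$.

### Performance of excitatory networks with a shared threshold

Mossy fiber synapses are excitatory. We therefore also consider *excitatory networks*, in which randomly wired rectified linear cells have positive weights and share a fixed threshold $\theta$. As in Xie et al., the weights are either heterogeneous (truncated normal) or homogeneous (all equal to one).

**Theorem 3.** *Let $F$ be entire and nonconstant on $\mathbb S$.*

*(a) An excitatory network with heterogeneous weights and $\theta\ne0$ has $\eta\to1$ if and only if $K\ge3$ and $M/N\to\infty$.*

*(b) If $F(x)\ne F(-x)$ for some $x\in\mathbb S$, an excitatory network with homogeneous weights has $\limsup\eta<1$, for any fixed $K$ and $\theta$ and any sequence of sizes $M$.*

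The condition $\theta\ne0$ excludes only the coding level $f=1/2$. Every other fixed coding level permits ideal performance in the limit.

## Discussion

We have shown that applying nonlinearities before pooling need not cost any accuracy at leading order. In our model this requires three inputs per cell and a diverging expansion ratio, for every nonconstant entire target.

### Relationship to previous theories

Harris (2019) identified sparsely connected networks with additive models of order $K$. Xie et al. (2023) showed that a distributed embedding removes this restriction from the limiting kernel, and Dorrell and Latham (2026) related structured connectivity to kernel inductive bias. Other studies analyzed the amplification of input noise by expansion (Babadi and Sompolinsky, 2014; Subramaniam et al., 2026) and its reduction by an upstream compression layer (Muscinelli et al., 2023). To our knowledge, the gap to the ideal observer had not been determined as a function of in-degree.

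In population coding, simple linear decoders are generally inefficient (Seung and Sompolinsky, 1993), while recurrent networks can approach ideal performance (Deneve et al., 1999). In our setting, one random feedforward layer suffices.

Our proofs use several established ideas. Reducing a sum of $K$-input functions to a univariate polynomial is the symmetrization method of Minsky and Papert (1969). Orthogonal expansions of likelihood ratios underlie work on functions of low coordinate degree (Kunisky, 2024), and Schramm and Wein (2022) studied the related problem of low-degree estimation. Products of estimation errors are central to higher-order bias correction (Robins et al., 2008). Our readouts are incomplete U-statistics (Hoeffding, 1948; Blom, 1976), for which an added sampling variance of order $1/M$ is classical. Sampling from an integral representation of a network follows Barron (1993) and Bach (2017). The new elements are the threshold at three, the exponent $\lceil K/2\rceil$, and matching lower bounds that allow arbitrary cell responses.

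### Assumptions and extensions

The results are asymptotic. Their constants depend on the target, the noise and the coding level, and may be large. We have not shown that the anatomical expansion ratio gives high efficiency for any particular task, and Theorem 3(a) gives no rate.

Readout weights are optimal and may have either sign. We do not address the number of examples needed to learn them. We also omit correlated noise, noise within granule cells, and inhibition that follows trial-to-trial fluctuations. Such inhibition would give granule cells indirect access to more than $K$ fibers and could evade the lower bounds.

### Implications for cerebellar representations

Granule cells have been proposed to improve signal-to-noise ratio by pooling similarly tuned fibers (Jörntell and Ekerot, 2006). In our model, such wiring is unnecessary for ideal performance when $K\ge3$ and the expansion is large, and it is insufficient when $K\le2$. The theory also gives a large expansion a role in tasks with very few variables, and suggests that variability of mossy fiber synaptic strength can benefit the readout.

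## Methods

### Network model

In a general network, the response functions may depend on $A$. So may the sets $S_c$, unless stated otherwise. In Gaussian and excitatory networks, cells are sampled independently of each other and of $A$. Each has a uniformly chosen ordered tuple $S$ of $K$ distinct fibers and response

$$h=\phi(J\cdot n_S-\theta),\qquad\phi(u)=\max(u,0).$$

In a Gaussian network, $J\sim\mathcal N(0,I_K)$ and $\theta$ is an independent Gaussian variable with positive variance. In a heterogeneous excitatory network, the entries of $J$ are independent standard normal variables conditioned to be positive.

### Learning tasks

An entire target has the form $F(x)=\sum_\alpha c_\alpha x^\alpha$, with $\sum_\alpha|c_\alpha|R^{|\alpha|}<\infty$ for every $R$. The Gaussian process on $\mathbb S$ with covariance $\exp(-|x-y|^2/2\gamma^2)$ has

$$c_\alpha=e^{-1/(2\gamma^2)}\gamma^{-|\alpha|}g_\alpha/\sqrt{\alpha!},$$

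with independent standard normal $g_\alpha$. It is thus almost surely entire and nonconstant at every length scale $\gamma$.

### Performance metrics

The readout is optimized for each realization of the network. Errors are averaged over $x$, $\xi$ and network realizations, including $A$.

## Appendix 1

Constants $c,C>0$ may change between lines. They do not depend on $N$, $M$ or the degree of a monomial. We write $\|\cdot\|_q$ for the $L^q$ norm over all randomness and $\mathbb E_x$ for expectation given $x$. We set

$$r=\lceil K/2\rceil,\qquad \tilde F(z)=F(z/|z|).$$

Let $\mathrm{He}_\alpha$ be a product of probabilists' Hermite polynomials, let $k=|\alpha|$, and let $g$ be a standard Gaussian vector. Integration by parts and the formula $\mathrm{He}_\alpha(a)=\mathbb E(a+ig)^\alpha$ give

$$\mathbb E[\mathrm{He}_\alpha(g)u(g)]=\mathbb E[\partial^\alpha u(g)],\qquad|\mathrm{He}_\alpha(a)|\le C^k(\sqrt k+|a|)^k.\tag{A1}$$

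We use two facts about the embedding. First, for a unit vector $v$, the variable $a_i\cdot v$ is $\sqrt N$ times a coordinate of a uniform unit vector in $\mathbb R^N$. Its even moments are therefore at most those of a standard Gaussian. Second, we may write $A=\Gamma\Sigma^{-1/2}$, where $\Gamma$ has independent standard Gaussian entries and $\Sigma=\Gamma^T\Gamma/N$. The matrix $\Sigma^{1/2}-I$ is $O(N^{-1/2})$ in every $L^q$. In particular, any fixed number of rows of $A$ converge to independent Gaussians, with all moments.

### 1 Expansion of the ideal observer

Put $z=A^Tn/N=x+\sigma N^{-1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of $A$ and $x$. The posterior density on $\mathbb S$ is proportional to $e^{\kappa u\cdot y}$, with $u=z/|z|$ and $\kappa=N|z|/\sigma^2$. Hence $F_*=\Psi_N(z)$ for a function bounded by $\max_{\mathbb S}|F|$.

We claim that for every integer $R\ge1$ there are entire functions $H_0=F,H_1,\dots,H_{R-1}$ such that, uniformly in $u$,

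$$\Psi_N(z)=\sum_{l<R}\kappa^{-l}H_l(u)+O(\kappa^{-R/2}).\tag{A2}$$

A posterior sample is $y=(1-s)u+\sqrt{s(2-s)}\,v$. Here $v$ is a uniform unit vector in $u^\perp$, and $s\in[0,2]$ is independent of $v$ with density proportional to $e^{-\kappa s}(s(2-s))^{(D-3)/2}$. By Watson's lemma, $\mathbb Es^j$ has an asymptotic expansion in powers of $1/\kappa$ beginning at $\kappa^{-j}$.

Taylor expand $F(y)$ at $u$ to order $R-1$. Since $|y-u|^2=2s$, the mean remainder is $O(\kappa^{-R/2})$. Odd moments of $v$ vanish, and even moments are polynomials in the entries of $I-uu^T$. For $\beta\ne0$, therefore, $\mathbb E(y-u)^\beta$ is a combination of the $\mathbb Es^j$, $j\ge1$, with coefficients polynomial in $u$. This proves Equation A2.

There are three consequences.

**(i)** Taking $R=2$, expanding $\tilde F$ at $x$, and using $\nabla\tilde F(x)\cdot x=0$ gives

$$F_*=F(x)+\frac1N\sum_i(\nabla\tilde F(x)\cdot a_i)\,n_i+O_{L^2}(N^{-1}).\tag{A3}$$

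The sum equals $\sigma N^{-1/2}\nabla\tilde F(x)\cdot\zeta$, so $N\,\mathrm{Error}_*\to\sigma^2\mathbb E|\nabla\tilde F(x)|^2$.

**(ii)** Let $\Omega=\{|z-x|\le1/2\}$. Its complement has exponentially small probability. Take $R=r$ and replace each occurrence of $1/|z|$ by its Taylor polynomial of degree $r-1$ in $|z|^2-1$. On $\Omega$ this costs $O(|z-x|^r)$. We obtain $Q_N(z)=\sum_\alpha c'_\alpha z^\alpha$ with

$$\|(F_*-Q_N(z))1_\Omega\|_2\le CN^{-r/2},\qquad\sup_N\sum_\alpha|c'_\alpha|T^{|\alpha|}<\infty\ \text{ for all }T.\tag{A4}$$

**(iii)** The function $\bar\Psi_N(v)=\mathbb E\Psi_N(v+\sigma N^{-1/2}\zeta)$ converges to $\tilde F$, with all derivatives, uniformly on $3/4\le|v|\le5/4$.

For derivatives of order $j$, take $R>j$. Extend the coefficient of each power of $1/N$ in Equation A2 from the shell $1/2\le|z|\le3/2$ to a smooth compactly supported function. The remainder is bounded everywhere and is $O(N^{-R/2})$ on the shell. Placing $j$ derivatives on the Gaussian density costs $O(N^{j/2})$, and the region outside the shell contributes an exponentially small amount. The contribution of the remainder thus tends to zero.

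### 2 An estimator that uses K fibers at a time

For $k=|\alpha|$, define

$$\psi_\alpha(a,n)=\frac{\mathrm{He}_\alpha(a)\,n^k}{k!},\qquad m_\alpha=\frac1N\sum_i\psi_\alpha(a_i,n_i).$$

Then $m_0=1$, and the $m_\alpha$ with $|\alpha|=1$ are the coordinates of $z$. For each $q\ge2$,

$$\|m_\alpha-x^\alpha\|_q\le C_q^{k}N^{-1/2}.\tag{A5}$$

To prove this, consider the function $a\mapsto\psi_\alpha(a,a\cdot x+\sigma\xi)$. By Equation A1, its Gaussian mean is $x^\alpha$, and both it and its gradient are bounded by $C^k(\sqrt k+|a|+|\xi|)^{2k}/k!$. For sub-Gaussian arguments this bound has $L^q$ norm at most $C_q^k$. The Marcinkiewicz–Zygmund inequality gives Equation A5 with $\Gamma$ in place of $A$. Corresponding rows of $\Gamma$ and $A$ differ by $(\Sigma^{1/2}-I)a_i$, so the mean value theorem and Hölder's inequality transfer the estimate to $A$.

It follows that $\|\Delta_{\alpha\beta}\|_q\le C_q^{|\alpha|+|\beta|}N^{-1/2}$.

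Call a product of at most $2r-1$ factors $m_\alpha$ a *word*, and call the sum of their degrees its *weight*. Multiply a word of weight $k$ by a coordinate of $z$, pad with factors $m_0$, and group the result into $r$ pairs $m_{\alpha_l}m_{\beta_l}$. Expanding $\prod_l\Delta_{\alpha_l\beta_l}$ shows that

$$\prod_{l=1}^rm_{\alpha_l}m_{\beta_l}=\big(\text{signed sum of }2^r-1\text{ words of weight }k+1\big)+\prod_{l=1}^r\Delta_{\alpha_l\beta_l}.\tag{A6}$$

The last term has $L^2$ norm at most $C^{k+1}N^{-r/2}$.

Starting from the word $1$ and multiplying by one coordinate at a time, we obtain an approximation $W_\alpha$ to $z^\alpha$ that is a signed sum of at most $2^{rk}$ words of weight $k=|\alpha|$. Let $\epsilon_k$ be the largest value of $\|(z^\alpha-W_\alpha)1_\Omega\|_2$ at degree $k$. Since $|z|\le2$ on $\Omega$,

$$\epsilon_0=0,\qquad\epsilon_{k+1}\le2\epsilon_k+2^{rk}C^{k+1}N^{-r/2}.$$

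Hence $\epsilon_k\le C^kN^{-r/2}$.

Set $G_\infty=\sum_\alpha c'_\alpha W_\alpha$. By Equations A4 and A5, this series converges in $L^4$ with uniformly bounded norm. The complement of $\Omega$ therefore contributes exponentially little, and

$$\|G_\infty-F_*\|_2^2\le CN^{-r}.\tag{A7}$$

### 3 Implementation by a Gaussian network

Since $2r-1\le K$, each word is an average over $K$ fibers sampled with replacement. Such a sample can be generated from a uniform tuple $S$ of distinct fibers and an independent pattern of repetitions. Averaging over the pattern gives

$$G_\infty=\mathbb E_S\sum_{\beta\in\mathbb N^K}u_\beta(a_S)\,n_S^\beta,\qquad\sum_{|\beta|=k}|u_\beta(a_S)|\le d_k\frac{(\sqrt k+|a_S|)^k}{k!},$$

where $\sup_N\sum_kd_kT^k<\infty$ for all $T$. Here we used Equation A1 and $\prod_l1/k_l!\le K^k/k!$ for $\sum_lk_l=k$. The bias supplies the term $\beta=0$.

We next represent the remaining monomials. Put $\omega=J/|J|$ and $\tau=\theta/|J|$, which are independent. Restricting the integral for the density $\pi$ of $\tau$ to $|J|\le(1+|t|)^{-1}$ shows that $\pi(t)\ge c(1+|t|)^{-K-1}$.

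For $k=|\beta|$, let $Y_\beta(\omega)=\mathbb E[\mathrm{He}_\beta(J)|J|^k\mid\omega]/k!$. By Equation A1,

$$|Y_\beta|\le C^k,\qquad Y_\beta(-\omega)=(-1)^kY_\beta(\omega),\qquad n^\beta=\mathbb E_\omega[Y_\beta(\omega)(\omega\cdot n)^k]$$

for all $n\in\mathbb R^K$. Define

$$v_\beta=\frac{Y_\beta(\omega)}{|J|\pi(\tau)}\times\begin{cases}1_{|\tau|<1},&k=1,\\2k(k-1)\tau^{k-2}1_{\tau>0},&k\ge2.\end{cases}$$

The identities $\phi(u)-\phi(-u)=u$ and $\phi(u)^k=k(k-1)\int_0^\infty t^{k-2}\phi(u-t)\,dt$ give

$$\mathbb E_{J,\theta}[v_\beta h]=n^\beta,\qquad\mathbb E_{J,\theta}[v_\beta^2h^2]\le C^k(1+|n|)^{2k+K}.$$

For the second bound with $k\ge2$, only $0<\tau<|n|$ contributes.

Let $w=\sum_{\beta\ne0}u_\beta v_\beta$. The series converges pointwise, and

$$\|wh\|_2\le\sum_kd_k\frac{C^k}{k!}\left\|(\sqrt k+|a_S|)^k(1+|n_S|)^{k+K/2}\right\|_2\le\sum_kd_kC^k\le C.$$

Give each cell the readout weight $w/M$. Conditional on $A$, $x$ and $\xi$, the output is an average of $M$ independent terms with mean $G_\infty$. Its variance adds at most $C/M$ to Equation A7. This proves Theorem 1(b). ∎

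### 4 Lower bounds for general networks

#### 4.1 Derivatives along chords

Write $F_{xy}(t)=\tilde F(x+t(y-x))$ and $\delta=\min\{1,\sigma/(4\sqrt K)\}$. For each $j\ge1$, there are nonempty open sets $U,V\subset\mathbb S$ such that

$$|x-y|\le\delta,\qquad|F_{xy}^{(j)}(t)|\ge c\qquad(x\in U,\ y\in V,\ 0\le t\le1).\tag{A8}$$

To see this, choose a great circle on which $F=\sum_k\hat F_ke^{ik\varphi}$ is nonconstant. Since $F$ is real, $\hat F_k\ne0$ for some $k>0$. At distance $t$ along the tangent line at angle $\varphi$,

$$\tilde F=\sum_k\hat F_ke^{ik\varphi}\exp\big(k\,\mathrm{artanh}(it)\big).$$

For $k>0$, all Taylor coefficients of $\exp(k\,\mathrm{artanh}\,w)$ are positive. The $j$th derivative at $t=0$ therefore has a nonzero Fourier coefficient, and so is nonzero for some $\varphi$. By continuity, Equation A8 holds for a short chord from that point and for all nearby chords.

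#### 4.2 Interpolation between two inputs

Let $e(x)^2=\mathbb E_x(G-F_*)^2$. By Markov's inequality, we can choose $x\in U$ and $y\in V$ with

$$e(x)+e(y)\le C\sqrt{\mathrm{Excess}}.$$

Let each fiber independently encode $y$ with probability $t$, and $x$ otherwise. Let $p_{xy}(t)$ be the mean of $G$, averaged also over $A$. Then $p_{xy}(t)=p_{yx}(1-t)$.

Write $L_i$ for the likelihood ratio of $y$ to $x$ in fiber $i$, and put $\ell_S=\prod_{i\in S}(L_i-1)$. The interpolating distribution has likelihood ratio $\prod_i(1+t(L_i-1))$, so

$$p_{xy}(t)=\sum_jp_jt^j,\qquad p_j=\sum_{|S|=j}\mathbb E_x[G\ell_S].$$

Given $A$, a nonempty set $S$ contributes only if it is *covered*, meaning contained in some $S_c$. Thus $p_{xy}$ has degree at most $K$.

The $\ell_S$ are orthogonal. For $|S|\le K$, Hölder's inequality and the choice of $\delta$ give

$$\mathbb E_x\ell_S^2\le\mathbb E\exp\big(K(a_1\cdot(y-x))^2/\sigma^2\big)\le2.$$

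Switching fiber $i$ from $x$ to $y$ shifts $z$ by $v_i=a_ia_i^T(y-x)/N$. For $|S|=j\le K$, therefore,

$$\mathbb E_x[F_*\ell_S\mid A]=\int_{[0,1]^j}\nabla^j\bar\Psi_N\Big(x+\sum_{i\in S}t_iv_i\Big)\big[(v_i)_{i\in S}\big]\,dt.$$

This mixed difference is bounded, and $\sum_{i\in S}|v_i|\le1/4$ except with exponentially small probability. Consequence (iii) of Section 1 and convergence of the rows to independent Gaussians give

$$\mathbb E_x[F_*\ell_S]=N^{-j}\big(F_{xy}^{(j)}(0)+o(1)\big),$$

uniformly in $x$, $y$ and $S$.

Let $\mathcal C$ be any deterministic family of $j$-sets containing all covered $j$-sets. The Cauchy–Schwarz inequality yields

$$p_j=\frac{|\mathcal C|}{N^j}\big(F_{xy}^{(j)}(0)+o(1)\big)+O\big(|\mathcal C|^{1/2}e(x)\big).\tag{A9}$$

Taking all $j$-sets, which is valid for any wiring, gives

$$p_{xy}^{(j)}(0)=F_{xy}^{(j)}(0)+o(1)+O\big(N^{j/2}e(x)\big).\tag{A10}$$

By symmetry, the same holds at $t=1$ with $e(y)$.

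#### 4.3 Dependence on in-degree

Use Equation A8 with $j=2r+1$. Consider the divided difference with nodes $0$ and $1$, each repeated $r+1$ times. It is a fixed combination of derivatives of order at most $r$ at these nodes. It vanishes on $p_{xy}$ because $K\le2r$. On $F_{xy}$ it equals $F_{xy}^{(2r+1)}(t)/(2r+1)!$ for some $t\in[0,1]$. Equation A10 gives

$$c\le o(1)+CN^{r/2}\sqrt{\mathrm{Excess}},$$

so $\mathrm{Excess}\ge cN^{-r}$.

#### 4.4 Dependence on the number of cells

Suppose the wiring is independent of $A$, and condition on it. There are at most $2^KM$ covered sets. Fix $\epsilon\in(0,1)$, to be chosen below. If $M\ge\epsilon N^r$, Section 4.3 already gives $\mathrm{Excess}\ge c\epsilon/M$.

Otherwise $\epsilon N^s\le M<\epsilon N^{s+1}$ for an integer $0\le s<r$. Choose $x,y$ using Equation A8 with $j=s+1$. In the identity $p_{xy}(1)=\sum_jp_j$, apply Equation A10 to the left side and to the terms $j\le s$. For $j>s$, Equation A9 with the covered sets gives $|p_j|\le C\epsilon+C\sqrt M\,e(x)$. Together with Taylor's theorem, these estimates give

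$$c\le\Big|F_{xy}(1)-\sum_{j\le s}\frac{F_{xy}^{(j)}(0)}{j!}\Big|\le C\epsilon+o(1)+C\sqrt{M\,\mathrm{Excess}/\epsilon}.$$

The constants do not depend on $\epsilon$. Choosing $\epsilon$ small gives $\mathrm{Excess}\ge c/M$ and completes the proof of Theorem 1. ∎

### 5 Frequency dependence for two inputs

Let $K\le2$, and let $F$ be a harmonic of frequency $k$ with $\mathbb EF^2=1$. Constants in this section depend only on $j$, $D$ and $\sigma$. Since $\eta\le1$, we may assume $k\ge2j/\delta$.

Because $p_{xy}$ is quadratic and $p_{xy}(t)=p_{yx}(1-t)$, the function

$$B(x,y)=p_{xy}(0)+\tfrac12p'_{xy}(0)=\mathbb E_xG+\tfrac12\mathbb E_x\Big[(G-F(x))\sum_i(L_i-1)\Big]$$

is symmetric for $|x-y|\le\delta$. It satisfies $B(x,x)=\mathbb E_xG$.

Let $\gamma(s)$ be a uniformly random unit-speed great circle. Set $B_{l,m}=B(\gamma(l/k),\gamma(m/k))$ for $0\le l,m\le2j-1$, and let $T_1,T_2$ shift the two indices.

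The $j$th derivative of $L_i$ in $y$ along the circle is $L_i$ times a polynomial in $(a_i,\xi_i)$ with bounded coefficients. Its $L^2$ norm is bounded, because

$$\mathbb E_xL_i^4=\mathbb E\exp\big(6(a_i\cdot(y-x))^2/\sigma^2\big)\le2.$$

The $j$th differences of the $L_i$ thus have norm at most $Ck^{-j}$, and they are orthogonal for distinct fibers. Hence

$$\|(T_2-1)^jB_{l,m}\|_2\le Ck^{-j}\sqrt{N\,\mathrm{Error}}.$$

By symmetry the same holds for $T_1$. Every term in the expansion of

$$(T_1T_2-1)^{2j-1}=\big(T_2(T_1-1)+(T_2-1)\big)^{2j-1}$$

contains $(T_1-1)^j$ or $(T_2-1)^j$. Also $\|B(x,x)-F(x)\|_2^2\le\mathrm{Error}$. The difference $Z$ of order $2j-1$ and step $1/k$ of $F(\gamma(s))$ therefore satisfies

$$\|Z\|_2\le C\big(k^{-j}+N^{-1/2}\big)\sqrt{N\,\mathrm{Error}}.$$

On the other hand, $F(\gamma(s))$ is a stationary trigonometric polynomial of degree at most $k$. Its spectral weights $\rho_l$ sum to one, and

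$$\sum_ll^2\rho_l=\frac{k(k+D-2)}{D-1}\ge\frac{k^2}D.$$

By Jensen's inequality,

$$\|Z\|_2^2=\sum_l\rho_l\Big(2\sin\frac l{2k}\Big)^{4j-2}\ge(4D)^{-(2j-1)}.$$

Thus $\liminf N\,\mathrm{Error}\ge ck^{2j}$, while $N\,\mathrm{Error}_*\to\sigma^2k(k+D-2)$. Since $j$ is arbitrary, Theorem 2 follows. ∎

### 6 Excitatory networks

Necessity in Theorem 3(a) follows from Theorem 1(a). Sections 6.1–6.3 prove sufficiency, so there we assume $K\ge3$ and $\theta\ne0$.

#### 6.1 Variance of an average over input tuples

Let $\mathbb E'$ denote expectation when the tuning vectors are independent standard Gaussians. For a function $g$ of $x$ and $K$ pairs $(a_l,\xi_l)$ with $\mathbb E'g^2<\infty$, define its *mean* and *influence* by

$$\mu_g(x)=\mathbb E'[g\mid x],\qquad\iota_g(x,a,\xi)=\sum_{l=1}^K\big(\mathbb E'[g\mid x,a_l=a,\xi_l=\xi]-\mu_g(x)\big).$$

Let $U_g$ be the average of $g$ over ordered tuples of distinct fibers in the actual model. We claim that if $\mu_g=0$, then

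$$\limsup_{N\to\infty}N\,\mathbb EU_g^2\le\mathbb E'\iota_g^2.\tag{A11}$$

The matrix $X$ formed by $j$ rows of $A$ has density proportional to $\det(I-XX^T/N)^{(N-D-j-1)/2}$ on $XX^T\prec NI$ (Eaton, 1989, Chapter 7). Dividing by the Gaussian density gives a ratio $c_N(1+\rho_N/N)$, where $c_N\to1$ and

$$-C(1+|X|^4)\le\rho_N\le C,\qquad\rho_N\to\frac{D+j+1}2|X|^2-\frac14\sum_{i,i'}(a_i\cdot a_{i'})^2.$$

Here $|X|$ is the Frobenius norm. The upper bound follows from $\log(1-u)\le-u-u^2/2$. The lower bound follows from $\log(1-u)\ge-u-u^2$ when $|X|^2\le N/2$, and from $\rho_N\ge-N$ otherwise. Normalization then gives $c_N\to1$.

Write $\mathbb EU_g^2=\mathbb E[g_Sg_{S'}]$ for independent tuples $S,S'$. For disjoint tuples, dominated convergence and $\mu_g=0$ give

$$N\,\mathbb E[g_Sg_{S'}]\to-\frac12\,\mathbb E\,\Big|\mathbb E'\Big[g\sum_la_la_l^T\,\Big|\,x\Big]\Big|^2\le0.$$

Each of the $K^2$ ways of sharing exactly one fiber has probability $(1+o(1))/N$, and the corresponding limiting covariances sum to $\mathbb E'\iota_g^2$. Larger overlaps contribute $O(N^{-2})$. This proves Equation A11.

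#### 6.2 Matching the mean

Let $\mathcal G$ be the linear space of functions

$$g=b+\mathbb E_J\big[w(a_1,\dots,a_K,J)\,\phi(J\cdot n-\theta)\big],\qquad\mathbb E'w^4<\infty.$$

Each monomial $x^\alpha$ of degree $k\ge1$ is the mean of some $g\in\mathcal G$ with $(\mathbb E'w^4)^{1/4}\le C^k$.

To construct it, put $\omega=J/|J|$, $\tau=\theta/|J|$, $\bar a=\sum_l\omega_la_l$ and $s^2=1+\sigma^2$. Averaging over the noise and applying Equation A1 gives

$$\mathbb E'[\mathrm{He}_\alpha(\bar a)\phi(\omega\cdot n-\tau)\mid x,J]=x^\alpha\chi_k(\tau).$$

Here $\chi_1>0$, and for $k\ge2$,

$$\chi_k(t)=(2\pi)^{-1/2}s^{1-k}\,\mathrm{He}_{k-2}(t/s)\,e^{-t^2/2s^2}.$$

We may therefore take

$$w=\frac{\mathrm{He}_\alpha(\bar a)\,\operatorname{sgn}\chi_k(\tau)\,1_{1<|J|<2}}{|J|Z_k},\qquad Z_k=\mathbb E\big[|\chi_k(\tau)|1_{1<|J|<2}\big].$$

Uniformly on bounded intervals (Szegő, 1975, Section 8.22),

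$$e^{-t^2/4}\mathrm{He}_k(t)=\Big(\frac2{\pi k}\Big)^{1/4}\sqrt{k!}\,\Big[\cos\Big(t\sqrt{k+\tfrac12}-\frac{k\pi}2\Big)+o(1)\Big].$$

Because $\theta\ne0$, the values of $\tau$ with $1<|J|<2$ fill an interval on which its density is bounded below. Thus $Z_k\ge c^k\sqrt{k!}$. By Equation A1, the $L^4$ norm of $\mathrm{He}_\alpha(\bar a)$ is at most $C^k\sqrt{k!}$, which proves the claim.

#### 6.3 Matching the influence

Put $\iota_*=(\nabla\tilde F(x)\cdot a)(a\cdot x+\sigma\xi)$. We show that for every $\epsilon>0$ there is $g\in\mathcal G$ with

$$\mu_g=F,\qquad\mathbb E'(\iota_g-\iota_*)^2\le\epsilon.\tag{A12}$$

By Section 6.2, a remote tail of the power series of $F$ is the exact mean of an element of $\mathcal G$ with arbitrarily small influence. Its contribution to $\iota_*$ is also arbitrarily small. We may therefore assume that $F$ is a polynomial, of degree $L$.

*A function of three fibers has the required mean and influence.* The polynomial $Q(z)=F(z(3-|z|^2)/2)$ agrees with $\tilde F$ to first order on $\mathbb S$. Treat the $m_\alpha$, $\alpha\ne0$, as indeterminates and apply Equation A6 with $r=2$. This gives a cubic polynomial $P(m)$ such that every term of $Q-P$ contains two factors $\Delta$. Hence $P$ and $Q$ have the same value and differential at $m_\alpha=x^\alpha$.

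Replace each word $m_\alpha m_\beta m_\gamma$ of $P$ by $\psi_\alpha(a_1,n_1)\psi_\beta(a_2,n_2)\psi_\gamma(a_3,n_3)$. The resulting function $g_0$ has mean $F$. Its influence is the differential of $P$ applied to $(\psi_\alpha-x^\alpha)_\alpha$, which is $\nabla\tilde F(x)\cdot(an-x)=\iota_*$.

*Excitatory cells approximate this pair.* We claim that $(F,\iota_*)$ lies in the closure of $\{(\mu_g,\iota_g):g\in\mathcal G\}$ in $L^2\oplus L^2$. Any continuous linear functional of $(\mu_g,\iota_g)$ has the form

$$\mathbb E'\Big[g\sum_l\lambda(x,a_l,\xi_l)\Big],\qquad\lambda\in L^2.$$

Suppose it vanishes on $\mathcal G$. For almost every $a=(a_1,\dots,a_K)$, define a signed measure on $\mathbb R^K$ by

$$\int u\,d\nu_a=\mathbb E'\Big[u(n)\sum_l\lambda(x,a_l,\xi_l)\,\Big|\,a\Big].$$

By Cauchy–Schwarz, it has all exponential moments. Since $w$ is arbitrary, $\int\phi(J\cdot n-\theta)\,d\nu_a=0$ for almost every positive $J$, and hence for every positive $J$ by continuity.

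Fix a unit vector $\omega$ with positive entries. Because $\theta\ne0$, the function $t\mapsto\int\phi(\omega\cdot n-t)\,d\nu_a$ vanishes on a half-line. Its second derivative is the density of the projection of $\nu_a$ along $\omega$. This density is real analytic, since the term with index $l$ is convolved with the Gaussian noise of another fiber. The projection therefore vanishes.

The Fourier transform of $\nu_a$ is entire and vanishes on an open cone, so $\nu_a=0$. The functional thus also vanishes at $g_0$, and the claim follows from the Hahn–Banach theorem.

*The remaining bias can be removed.* The orthogonal group acts by rotating $x$ and the tuning vectors. This action preserves $\mathcal G$ and commutes with $g\mapsto(\mu_g,\iota_g)$. Let $\mathcal Y_k$ be the space of harmonics of frequency $k$, and average the action against

$$\sum_{k\le L}\dim(\mathcal Y_k)\operatorname{tr}(O|_{\mathcal Y_k}).$$

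This is a bounded operator that preserves $\mathcal G$. By Schur orthogonality, it projects means onto frequencies at most $L$. It fixes $(F,\iota_*)$ because $F\mapsto\iota_*$ is linear and equivariant.

We may thus take our approximants to have means of degree at most $L$. Their biases $F-\mu_g$ then tend to zero in a fixed finite-dimensional space. Section 6.2 removes each bias with a correction whose influence tends to zero. This proves Equation A12.

Finally, apply Equation A11 to

$$g-F(x)-\frac1K\sum_l\iota_*(x,a_l,\xi_l),$$

which has mean zero and influence $\iota_g-\iota_*$. Equation A3 then gives $\limsup N\|U_g-F_*\|_2^2\le\epsilon$. Sampling $M$ cells with readout weights $w/M$ adds at most $C_\epsilon/M$, since $\mathbb E'w^4<\infty$ and the density ratio of Section 6.1 is bounded. When $M/N\to\infty$, this is $o(1/N)$. As $\epsilon$ is arbitrary, Theorem 3(a) follows. ∎

#### 6.4 Homogeneous weights

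Put $\lambda_i(x)=\nabla\tilde F(x)\cdot a_i/N$ and

$$R_i(v;x)=\mathbb E[G\mid\text{network},x,n_i=v]-\lambda_i(x)v.$$

Given the network and $x$, centered functions of distinct fibers are orthogonal. Bessel's inequality and Equation A3 give

$$\sum_i\mathbb E\operatorname{Var}_{n_i}R_i(n_i;x)\le2\,\mathrm{Excess}+O(N^{-2}).\tag{A13}$$

If $|a_i|\le1$, the density of $n_i$ is bounded below on $[\theta-1,\theta+1]$. The variance in Equation A13 is then at least a constant times the variance under the uniform distribution on this interval.

For a cell receiving fiber $i$, the substitution $(v,x)\mapsto(2\theta-v,-x)$ reverses the sign of the input minus the threshold, in distribution. Since $\phi(u)-\phi(-u)=u$,

$$R_i(v;x)-R_i(2\theta-v;-x)=\big(\beta_i-\lambda_i(x)-\lambda_i(-x)\big)v+\text{a term independent of }v.$$

Here $\beta_i=\sum_{c:\,i\in S_c}w_c$ does not depend on $x$. The substitution preserves the uniform distributions on the interval and on the sphere. With $V(x)=\nabla\tilde F(x)+\nabla\tilde F(-x)$, Equation A13 therefore implies

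$$\mathrm{Excess}\ge\frac cN\,\mathbb E\big[1_{|a_1|\le1}\operatorname{Var}_x(a_1\cdot V(x))\big]-O(N^{-2}).$$

The expectation has a positive limit unless $V$ is constant. A constant vector tangent to the sphere at every point is zero. Since $V$ is the gradient on the sphere of the odd function $F(x)-F(-x)$, this happens only if $F$ is even. Otherwise $\liminf N\,\mathrm{Excess}>0$, which proves Theorem 3(b). ∎
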